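# Degrees of ill-posedness and Pinsker's constant for non-Gaussian noise with i.i.d. coefficients

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05, 62C20, 65J20, 60E07.

*Key words and phrases.* Inverse estimation, Hilbert scales, non-Gaussian noise, Pinsker's constant, infinite divisibility, heavy tails.

**Abstract**

We study inverse estimation in a Hilbert scale with spectra of power type. The rescaled noise coefficients in the singular basis are i.i.d. with an arbitrary known non-degenerate law. The Gaussian rate of Nussbaum and Pereverzev holds if and only if this law has finite variance. For asymptotically exact power spectra the normalized mean square risk then converges. Its limit is at least half of Pinsker's constant, and equals that constant if and only if the law is infinitely divisible. For infinite variance we find the order of the risk under Feller's tail condition, and exact asymptotics in three cases of regular variation. For white noise, the Gaussian rate holds for all operators acting along the scale if and only if both the variance and the Fisher information are finite.

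**1.** Let an element $x$ of a Hilbert space $X$ be measured through

$$y=Ax+\delta\xi, \tag{1}$$

where $A$ is compact and injective, $\xi$ is noise and $\delta\to0$. Assume that $x$ has smoothness $s$ in a Hilbert scale and that $A$ smooths by $a$ steps of this scale. If an opponent chooses $\xi$ in the unit ball of $X$, the optimal error has order $\delta^{s/(s+a)}$ (Natterer (1984)). Nussbaum and Pereverzev (1999) considered noise whose coefficients in the singular basis of $A$ are $\lambda_k\xi_k$, with $\lambda_k\asymp k^{-\beta}$, $0\le\beta\le a$, and i.i.d. standard normal $\xi_k$. By their Theorem 1, the minimax root mean square error satisfies

$$e_\delta\asymp\delta^{r},\qquad r=\frac{s}{s+b+1/2},\qquad b=a-\beta. \tag{2}$$

Gaussian noise thus shifts the degree of ill-posedness by $1/2-\beta$.

The Gaussian theory is well developed. The exact constant goes back to Pinsker (1980); see Belitser and Levit (1995), and Allard (2025) for remainder terms. General source sets are treated by Ding and Mathé (2017), and non-diagonal operators by Mathé and Pereverzev (2001) and Gugushvili, van der Vaart and Yan (2020).

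For other noise laws, upper bounds for linear methods need only second moments (Bissantz et al. (2007)), and wavelet thresholding is studied by Averkamp and Houdré (2003). The usual lower bounds either take a supremum over a class of laws containing the normal one (Golubev and Nussbaum (1990)) or require a regular density (Efromovich (1996), Tsybakov (2009)). They do not decide whether (2) holds for a given law, which may be discrete, singular or without moments.

Our purpose is to decide this for every non-degenerate law $F$ of the $\xi_k$, both for the order and for the constant. Let $v$ be the variance of $F$ and $I$ its Fisher information. Each entry of the following table is a necessary and sufficient condition.

| | diagonal $A$ (Theorem 1) | all $A$ acting along the scale, white noise (Theorem 4) |
|---|---|---|
| the order (2) holds | $v<\infty$ | $v<\infty$ and $I<\infty$ |
| Pinsker's constant is exact | $v<\infty$, $F$ infinitely divisible | $F$ normal |

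The second row assumes asymptotically exact power spectra, and its right entry concerns operators with $\|Ax\|=\|x\|_{-a}$. For such spectra, Theorem 1 also gives the exact constant for every law of finite variance.

For infinite variance, Theorem 2 gives the order in the diagonal model under Feller's tail condition. In particular, if $\mathbb P(|\xi_1|>T)\asymp T^{-\alpha}$ with $0<\alpha<2$, and $q=\alpha(s+b)+1$, then

$$e_\delta\asymp\begin{cases}\delta^{s/(s+b+1/\alpha)},&q>2s,\\ \delta^{\alpha/2}\sqrt{\log(1/\delta)},&q=2s,\\ \delta^{\alpha/2},&q<2s.\end{cases} \tag{3}$$

With regular tails and spectra, Theorem 3 adds exact asymptotics in the first two cases and in the domain of attraction of the normal law. In the first case the constant is shown to exist and to be universal, but it is not computed. Outside Feller's class we show only that (2) fails.

Several ingredients are borrowed. The reduction to scalar Bayes problems follows Pinsker (1980) and Donoho and Johnstone (1994). The link between linear conditional means and powers of characteristic functions is classical; see Kagan, Linnik and Rao (1973) and Akyol, Viswanatha and Rose (2012). Our lower bounds for irregular laws develop the familiar fact that two i.i.d. variables cannot be told apart from their sum: we take the signal to be a reweighted copy of the noise.

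**2.** Let $\{\psi_k\}$ and $\{\varphi_k\}$ be orthonormal bases of the real space $X$. The scale is defined by $L\psi_k=l_k^{-1}\psi_k$ and $\|x\|_\nu=\|L^\nu x\|$. Until Section 6 we keep all assumptions of Nussbaum and Pereverzev except normality:

$$A\psi_k=a_k\varphi_k,\quad(\xi,\varphi_k)=\lambda_k\xi_k,\quad l_k\asymp k^{-1},\quad a_k\asymp k^{-a},\quad\lambda_k\asymp k^{-\beta}. \tag{4}$$

Here $a>0$, $0\le\beta\le a$, and the $\xi_k$ are i.i.d. with a known law $F$ that is not a point mass. To observe (1) means to observe all its coefficients in $\{\varphi_k\}$. The letters $Z,Z'$ denote independent variables with law $F$.

For $s>0$ put

$$e_\delta(R)=\inf_{\hat x}\sup_{\|x\|_s\le R}(\mathbf E\|\hat x-x\|^2)^{1/2},$$

the infimum being over all estimators. Since $e_\delta(R)=R\,e_{\delta/R}(1)$, it suffices to study $e_\delta=e_\delta(1)$. With $\theta_k=(x,\psi_k)$, $\mu_k=l_k^s$ and $\sigma_k=\lambda_k/a_k$, the problem becomes

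$$y_k=\theta_k+\delta\sigma_k\xi_k,\qquad\sum_k\theta_k^2/\mu_k^2\le1. \tag{5}$$

For exact constants we assume

$$\mu_k\sim k^{-s},\qquad\sigma_k\sim k^b. \tag{6}$$

Constant factors in (6) can be absorbed into $R$ and $\delta$. Under (4) alone, the substitution $\theta_k\mapsto k^b\theta_k/\sigma_k$ changes the loss and the ellipsoid by bounded factors. So $e_\delta$ lies between constant multiples of the errors in a problem satisfying (6), taken at two fixed radii.

Put $\varkappa=2b+1$, so that $r=2s/(2s+\varkappa)$. Let $\mathcal C$ be the class of bounded, nondecreasing, concave functions on $[0,\infty)$ with $m(0)=0$ and $0<m(t)\le t$ for $t>0$. For $m\in\mathcal C$ define

$$m^*(u)=\sup_{t\ge0}\,(m(t)-ut),\qquad J=\int_0^1z^{2b}m^*(z^{2s})\,dz,\qquad C(m)=\frac{J^r}{r^r(1-r)^{1-r}}. \tag{7}$$

The function $m^*$ is bounded and convex on $(0,\infty)$ and vanishes on $[1,\infty)$. It determines $m$ through $m(t)=\inf_{u>0}(m^*(u)+ut)$. The functional $C(m)$ is monotone, and a change of variable gives $C(cm)=cC(m)$ for $0<c\le1$. If $B=\varkappa J/(2s)$ and $n=(\varepsilon^2B)^{-1/(2s+\varkappa)}$, then

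$$n^{-2s}+\varepsilon^2n^\varkappa J=\varepsilon^2n^\varkappa(J+B)=C(m)\,\varepsilon^{2r}. \tag{8}$$

For $m_v^{\rm lin}(t)=vt/(v+t)$ one finds $m^*(u)=v(1-\sqrt u)_+^2$ and

$$C(m_v^{\rm lin})=Pv^r,\qquad P=\Big(\frac{s}{\varkappa(s+\varkappa)}\Big)^{r}\Big(\frac{2s+\varkappa}{\varkappa}\Big)^{1-r}. \tag{9}$$

This is Pinsker's constant.

We shall also use Pinsker's weights $h_k=(1-n^{-s}/\mu_k)_+$. Suppose that statistics $\tilde y_k$ estimate $\theta_k$ with variance at most $v_k$ and absolute bias at most $b_k$, uniformly on the ellipsoid. Since $1-h_k\le n^{-s}/\mu_k$, Minkowski's inequality for the estimator $(h_k\tilde y_k)$ gives

$$e_\delta\le\Big(n^{-2s}+\sum h_k^2v_k\Big)^{1/2}+\Big(\sum h_k^2b_k^2\Big)^{1/2}. \tag{10}$$

If (6) holds, $v_k=v\varepsilon^2\sigma_k^2$, and $n$ is chosen as in (8) for $m_v^{\rm lin}$, the first bracket is asymptotic to $Pv^r\varepsilon^{2r}$ as $\varepsilon\to0$.

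Finally, the minimax theorem is used in the following form (Fan (1953)). If $\mathcal P$ is compact and convex, $\mathcal D$ is convex, and a real payoff is continuous and affine on $\mathcal P$ and convex on $\mathcal D$, then $\inf_{\mathcal D}\max_{\mathcal P}=\max_{\mathcal P}\inf_{\mathcal D}$.

**3.** For a variable $\vartheta$ with law $\pi$, independent of $Z$, define

$$\rho(\pi)=\inf_g\mathbf E\,(g(\vartheta+Z)-\vartheta)^2,\qquad m_F(t)=\sup\{\rho(\pi):\mathbf E\vartheta^2\le t\}.$$

As an infimum of affine functionals, $\rho$ is concave. Hence $m_F$ is concave and nondecreasing, and $m_F(t)\le t$.

Compactly supported priors give the same supremum. Indeed, conditioning on $D=\{|\vartheta|\le M\}$ does not increase the second moment. With $Y=\vartheta+Z$, the Bayes estimator for the conditioned prior is $\mathbf E[\vartheta1_D|Y]/\mathbb P(D|Y)$. It tends to $\mathbf E[\vartheta|Y]$ almost surely as $M\to\infty$, and Fatou's lemma applies.

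Write $V(T)=\mathbf E[Z^2;|Z|\le T]$.

LEMMA 1. *If $\pi$ has density $\phi$ with respect to $F$, then, with $0/0=0$,*

$$\rho(\pi)\ge\frac12\,\mathbf E\,\frac{\phi(Z)\phi(Z')}{\phi(Z)+\phi(Z')}\,(Z-Z')^2. \tag{11}$$

*If $v=\infty$, then for each $\gamma>0$ there are laws $\pi_{\gamma,T}$ on $[-T,T]$ such that, as $T\to\infty$,*

$$\int\vartheta^2d\pi_{\gamma,T}\sim\gamma V(T),\qquad\rho(\pi_{\gamma,T})\ge\Big(\frac{\gamma}{1+\gamma}-o(1)\Big)V(T).$$

PROOF. The value $g=g(Z+Z')$ is unchanged when $Z$ and $Z'$ are exchanged. The Bayes risk of $g$ therefore equals

$$\tfrac12\,\mathbf E\big[\phi(Z')(g-Z')^2+\phi(Z)(g-Z)^2\big].$$

Pointwise minimization gives (11).

Now put $M=V(T)^{1/4}$. Let $\phi$ be proportional to $1$ on $\{|z|\le M\}$, to $\gamma$ on $\{M<|z|\le T\}$, and zero elsewhere. The normalizing factor tends to one and $V(M)\le M^2=o(V(T))$, which gives the second moment. In (11) retain only the pairs with one member in each region. By Minkowski's inequality,

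$$\mathbf E[(Z-Z')^2;\,|Z'|\le M<|Z|\le T]\ge\mathbb P(|Z'|\le M)\big(\sqrt{V(T)-V(M)}-M\big)^2\sim V(T).$$

The two orderings of such a pair cancel the factor $1/2$. ∎

The next two lemmas do not use the diagonal form of $A$. Given a prior for $\theta_k$, let $\rho_k$ be the Bayes risk for estimating $\theta_k$ from (1) when all other coefficients of $x$ are zero.

LEMMA 2. *Let finitely many $\theta_k$ be independent with $\theta_k^2\le\tau\mu_k^2$, let the others vanish, and put $S=\sum\theta_k^2/\mu_k^2$. Then*

$$e_\delta^2\ge\mathbb P(S\le1-\tau)\sum_k\rho_k.$$

PROOF. The maximal risk of an estimator is at least $\sum_k\mathbf E[(\hat\theta_k-\theta_k)^2;S\le1]$. The event $D_k=\{S-\theta_k^2/\mu_k^2\le1-\tau\}$ contains $\{S\le1-\tau\}$ and is contained in $\{S\le1\}$. It depends only on the coefficients other than $\theta_k$. Given these, their contribution can be subtracted from the data. So the $k$th term is at least $\mathbb P(D_k)\rho_k$. ∎

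LEMMA 3. *Assume (6), and let $m\in\mathcal C$ and $\varepsilon=\varepsilon(\delta)\to0$. Suppose that for all $t,\eta>0$ there are laws $\pi_\delta$ such that:*

*(i) $\pi_\delta$ has second moment at most $t+o(1)$ and is supported on $[-D_\delta,D_\delta]$, where $D_\delta^2=o(\varepsilon^{-2/(2s+\varkappa)})$;*

*(ii) if $\theta_k/(\varepsilon\sigma_k)$ has law $\pi_\delta$, then $\rho_k\ge\varepsilon^2\sigma_k^2(m(t)-\eta)$ for all $k$ and all small $\delta$.*

*Then $\liminf\varepsilon^{-2r}e_\delta^2\ge C(m)$.*

PROOF. For $0<z\le1$ let $t(z)$ be the smallest maximizer of $m(t)-z^{2s}t$. It is nonincreasing, and $(m^*)'(z^{2s})=-t(z)$ almost everywhere. Integration by parts in (7) gives

$$\int_0^1z^{2b+2s}t(z)\,dz=B,\qquad\text{hence}\qquad\int_0^1z^{2b}m(t(z))\,dz=J+B.$$

Take $n$ from (8) and a step function $0\le\tilde t(z)\le(1-\eta)t(z)$ with finitely many steps. For $k\le n$ with $\tilde t(k/n)>0$ use the prior belonging to the value $\tilde t(k/n)$. Set the other coefficients to zero.

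Riemann summation gives $\limsup\mathbf ES\le1-\eta$. Every summand of $S$ is at most $\tau=O(D_\delta^2/n)=o(1)$, so $\operatorname{Var}S\le\tau\mathbf ES\to0$. By Lemma 2,

$$\liminf\frac{e_\delta^2}{\varepsilon^2n^\varkappa}\ge\int_0^1z^{2b}m(\tilde t(z))\,dz-\eta.$$

Let $\eta\to0$ and $\tilde t\to t$ almost everywhere, and use (8). ∎

THEOREM 1. *Assume (4), and let $F$ be any non-degenerate law.*

*(a) If $v<\infty$, then $e_\delta\asymp\delta^r$. If $v=\infty$, then $\delta^{-r}e_\delta\to\infty$.*

*(b) If $v<\infty$ and (6) holds, then*

$$e_\delta^2\sim C(m_F)\,\delta^{2r},\qquad\tfrac12Pv^r\le C(m_F)\le Pv^r.$$

*No factor larger than $1/2$ is valid for all $F$, $s$ and $b$.*

*(c) For $v<\infty$, the equality $C(m_F)=Pv^r$ holds if and only if $F$ is infinitely divisible.*

PROOF. By the remark following (6), we may assume (6) throughout.

Let $v=\infty$. Lemma 1 with $\gamma=1$ gives $m_F(t)\ge t/3$ for arbitrarily large $t$, and concavity extends this to all $t$. So Lemma 3 applies with $\varepsilon=\delta$ and $m=\frac13m_{v'}^{\rm lin}$, for any $v'>0$, using compactly supported priors that do not depend on $\delta$. Thus $\liminf\delta^{-2r}e_\delta^2\ge P(v')^r/3$ for every $v'$.

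From now on let $v<\infty$. Subtracting the known mean, assume $\mathbf EZ=0$. Linear estimators give $m_F\le m_v^{\rm lin}$. Inequality (11) with $\phi=1$ gives $m_F(v)\ge v/2$, whence

$$m_F(t)\ge\tfrac12\min(t,v)\ge\tfrac12m_v^{\rm lin}(t).$$

So $m_F\in\mathcal C$, and the two bounds on $C(m_F)$ follow. Lemma 3 gives $\liminf\delta^{-2r}e_\delta^2\ge C(m_F)$.

For the upper bound fix $u,T>0$. Apply the minimax theorem to priors on $[-T,T]$, bounded continuous functions $g$, and the payoff

$$\mathbf E\big[(g(\vartheta+Z)-\vartheta)^2-u\vartheta^2\big].$$

For such $g$ the payoff is weakly continuous in the prior, whatever $F$ is. These $g$ are dense in $L_2(\pi*F)$, so the infimum over them is $\rho(\pi)-u\mathbf E\vartheta^2\le m_F^*(u)$. Hence for each $\eta>0$ some $g$ satisfies

$$\mathbf E(g(\vartheta+Z)-\vartheta)^2\le u\vartheta^2+m_F^*(u)+\eta\qquad\text{for all }|\vartheta|\le T.$$

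Take $n$ from (8) with $\varepsilon=\delta$, and put $u_k=n^{-2s}/\mu_k^2$. For the finitely many $k$ with $u_k<1$, use this estimator, rescaled by $\delta\sigma_k$, with $u=u_k$ and $T=\mu_k/(\delta\sigma_k)$. Estimate the other coefficients by zero. Summing and letting $\eta\to0$, we obtain

$$e_\delta^2\le n^{-2s}+\delta^2\sum_k\sigma_k^2m_F^*(u_k)\sim n^{-2s}+\delta^2n^\varkappa J=C(m_F)\delta^{2r}.$$

For the sharpness of $1/2$, let $Z=\pm1$ with equal probabilities. The estimator $\operatorname{sign}(Y)(|Y|-1)_+$ has risk $\frac12\min(\vartheta^2,4)$, and the estimator $Y$ has risk $1$. Hence $m_F(t)\le\min(t/2,1)$ and $m_F^*(u)\le(1-2u)_+$. Substitution in (7) gives

$$C(m_F)/P\le2^{-(1-r)}(1+\varkappa/s)^r,$$

which tends to $1/2$ as $s/\varkappa\to0$. This proves (a) and (b).

By (7) and the continuity of $m^*$, equality in (c) means that $m_F=m_v^{\rm lin}$. Fix $t=\gamma v>0$ and put $c=\gamma/(1+\gamma)$. Let $\vartheta$ be centred with variance at most $t$, and let $f$ and $\chi$ be the characteristic functions of $Z$ and $\vartheta$. With $Y=\vartheta+Z$ and $\Delta=\mathbf E[\vartheta-cY\,|\,Y]$ we have

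$$\rho(\pi)+\mathbf E\Delta^2=\mathbf E(\vartheta-cY)^2\le m_v^{\rm lin}(t),\qquad(\chi'f-\gamma\chi f')(\omega)=i(1+\gamma)\,\mathbf E\,\Delta e^{i\omega Y}. \tag{12}$$

The inequality is an equality when the variance is $t$.

If $F$ is infinitely divisible, choose $\chi=f^\gamma$. This law is centred with variance $t$. The second relation in (12) gives $\Delta=0$, and the first gives $m_F(t)=m_v^{\rm lin}(t)$.

Conversely, suppose $m_F=m_v^{\rm lin}$. Centring a prior leaves $\rho$ unchanged, so there are centred priors of variance at most $t$ along which $\mathbf E\Delta^2\to0$. A subsequence converges weakly. Since the second moments are bounded, the derivatives of the characteristic functions converge too. The limit law is centred, has variance at most $\gamma v$, and its characteristic function satisfies $\chi_\gamma'f=\gamma\chi_\gamma f'$. Therefore $\chi_\gamma=\exp(\gamma\log f)$ on the largest interval $(-\omega_0,\omega_0)$ on which $f$ has no zero.

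If $\omega_0$ were finite, continuity would give $\chi_\gamma(\omega_0)=0$ for every $\gamma$. For small $\gamma$ this contradicts $|1-\chi_\gamma(\omega_0)|\le\gamma v\omega_0^2/2$. Thus $f^\gamma$ is a characteristic function for every $\gamma>0$, and $F$ is infinitely divisible. ∎

For example, Poisson, gamma and Laplace coefficients give exactly the constant of normal coefficients with the same variance. Every non-degenerate bounded law gives a strictly smaller constant, since no such law is infinitely divisible.

**4.** We now find the order when (2) fails. Assume Feller's condition

$$\limsup_{T\to\infty}\frac{T^2\,\mathbb P(|Z|>T)}{V(T)}<\infty. \tag{13}$$

It holds for all laws of finite variance and throughout the domains of attraction of the stable laws. It requires no density.

Put $w(T)=\mathbf E\min(1,Z^2/T^2)$, and define the real number $N=N_\delta$ by

$$N\,w(T_*)=1,\qquad T_*=(\delta N^{s+b})^{-1}. \tag{14}$$

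The product $Nw(T_*)$ is continuous and strictly increasing in $N$, from $0$ to $\infty$, so the solution is unique. As $\delta$ decreases to zero, $N$ increases to infinity, and hence $T_*\to\infty$.

Put $T_k=\mu_k/(\delta\sigma_k)\asymp T_*(N/k)^{s+b}$. Since $w(T)\le w(T/c)\le c^2w(T)$ for $c\ge1$,

$$w(T_k)\le C/N\quad(k\le N),\qquad w(T_k)\asymp1/N\quad(k\asymp N). \tag{15}$$

Let $\bar y_k$ be the point of $[-\mu_k,\mu_k]$ nearest to $y_k$.

THEOREM 2. *Under (4) and (13),*

$$e_\delta^2\asymp\sum_{k\le N}\mathbf E\min\big(k^{-2s},\,\delta^2k^{2b}Z^2\big).$$

*This order is attained by the clipped spectral cut-off estimator $\sum_{k\le N}\bar y_k\psi_k$.*

PROOF. The sum has the order of $\Sigma=\sum_{k\le N}\mu_k^2w(T_k)$. By (15), its terms with $k\asymp N$ have order $N^{-2s-1}$. Consequently $\Sigma\ge cN^{-2s}$, and restricting the sum to $k\le c_0N$, for fixed $c_0\in(0,1)$, preserves its order.

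We have $|\bar y_k-\theta_k|\le\min(2\mu_k,\delta\sigma_k|\xi_k|)$. So the risk of the stated estimator is at most $4\Sigma+\sup_{k>N}\mu_k^2\le C\Sigma$.

For all large $T$ there is a prior $\pi_T$ on $[-T,T]$ with second moment at most $2V(T)$ and $\rho(\pi_T)\ge cV(T)$. If $v=\infty$, take $\pi_{1,T}$ from Lemma 1. If $v<\infty$, take $F$ conditioned on $[-T,T]$; the right side of (11) then tends to $v/2$.

Give $\theta_k/(\delta\sigma_k)$ the prior $\pi_{T_k/2}$ for $k\le c_0N$. By (15), $\mathbf ES\le2\sum_{k\le c_0N}w(T_k)\le1/2$ if $c_0$ is small. Lemma 2 with $\tau=1/4$, Markov's inequality and (13) now give

$$e_\delta^2\ge\frac c3\sum_{k\le c_0N}\mu_k^2\,\frac{V(T_k/2)}{T_k^2}\ge c'\sum_{k\le c_0N}\mu_k^2w(T_k)\ge c''\Sigma.\qquad∎$$

Suppose $\mathbb P(|Z|>T)\asymp T^{-\alpha}$ with $0<\alpha<2$. Then (13) follows from $V(T)\ge\eta^2T^2\,\mathbb P(\eta T<|Z|\le T)$ with a small fixed $\eta$. Moreover $w(T)\asymp T^{-\alpha}$ and $N\asymp\delta^{-\alpha/q}$, so

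$$e_\delta^2\asymp\delta^\alpha\sum_{k\le N}k^{q-1-2s}.$$

This proves (3).

The first line of (3) is the deterministic rate for the degree $a-\beta+1/\alpha$. Thus $1/\alpha$ takes the place of $1/2$. In the third line, rare outliers at low frequencies govern the risk, and the exponent no longer depends on $s$ or $a$.

**5.** For finite variance, the constant in Theorem 1 is not determined by the variance. We show that for several classes of heavy tails the asymptotic risk is determined by the tail alone.

We use the following facts on regular variation (Feller (1971), Bingham, Goldie and Teugels (1987)).

- If $V$ is slowly varying, then $T^2\mathbb P(|Z|>T)=o(V(T))$.
- If $\mathbb P(|Z|>T)$ is regularly varying with index $-\alpha\in(-2,0)$, then $V(T)\sim\frac{\alpha}{2-\alpha}T^2\mathbb P(|Z|>T)$.
- If $U$ is regularly varying with index $\gamma$, then $U(cT)/U(T)\to c^\gamma$ locally uniformly in $c>0$. For each $\eta>0$, Potter's bound $U(cT)/U(T)\le2c^{\gamma+\eta}$ holds for all $c\ge1$ and large $T$.

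THEOREM 3. *Assume (4) and (6), and let $N$ be given by (14).*

*(a) If $V$ is slowly varying and unbounded, then $e_\delta^2\sim PN^{-2s}$.*

*(b) If $\mathbb P(|Z|>T)$ is regularly varying with index $-\alpha\in(-2,0)$ and $q>2s$, then $e_\delta^2\sim P_\alpha N^{-2s}$. The constant $P_\alpha\in(0,\infty)$ depends only on $\alpha$, $s$ and $b$.*

*(c) If $\mathbb P(|Z|>T)\sim T^{-\alpha}$ with $0<\alpha<2$ and $q=2s$, then*

$$e_\delta^2\sim\frac{\alpha^2}{2s(2-\alpha)}\,\delta^\alpha\log\frac1\delta.$$

PROOF. (a) Put $U(T)=T^2w(T)\sim V(T)$ and $\varepsilon^2=\delta^2U(T_*)$. By (14), $\varepsilon^2N^{2s+\varkappa}=1$, so $\varepsilon^{2r}=N^{-2s}$.

Choose $T\to\infty$ with $T=o(T_*)$ and $V(T)\sim V(T_*)$. The priors $\pi_{t,T}$ of Lemma 1, rescaled by $U(T_*)^{-1/2}$, have $D_\delta^2=NT^2/T_*^2=o(N)$. They satisfy the hypotheses of Lemma 3 with $m=m_1^{\rm lin}$, which gives the lower bound.

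For the upper bound use (10) with $\tilde y_k=\bar y_k$ and $n\asymp N$ chosen for $m_1^{\rm lin}$. The bias is at most $\delta\sigma_k\mathbf E|Z|=o(\varepsilon\sigma_k)$, because $\mathbf E|Z|<\infty$ and $U(T_*)\to\infty$. The variance is at most $\varepsilon^2\sigma_k^2\,U(2T_k)/U(T_*)$. The last ratio tends to one for $k\asymp N$. By Potter's bound it is $O((N/k)^{1/2})$ whenever $h_k>0$. Dominated convergence completes the proof of (a).

(c) Here $N^{-2s}\asymp\delta^\alpha$ and $\sigma_k^\alpha\mu_k^{2-\alpha}\sim1/k$. For fixed $c>0$ it follows that

$$\sum_{k\le N}\delta^2\sigma_k^2V(cT_k)\sim c^{2-\alpha}\frac{\alpha}{2-\alpha}\,\delta^\alpha\log N,\qquad\log N\sim\frac{\alpha}{2s}\log\frac1\delta. \tag{16}$$

The same holds for the sum over $k\le N/\log N$. On this shorter range give $\theta_k/(\delta\sigma_k)$ the prior $\pi_{\gamma,cT_k}$ with $c<1$. Then $\mathbf ES\to0$ by (15). Apply Lemma 2 with $\tau=c^2$, and let $\gamma\to\infty$ and $c\to1$. This gives the lower bound.

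For the upper bound estimate $\theta_k$ by $y_k1\{|y_k|\le(1+\eta)\mu_k\}$ for $k\le N$, and by zero otherwise. For $k\le N$ the coordinate risk is at most

$$\delta^2\sigma_k^2\,V\big((1+\eta+|\theta_k|/\mu_k)T_k\big)+\theta_k^2\,\mathbb P(|Z|>\eta T_k).$$

The second terms sum to $O(\delta^\alpha)$, and so do the risks for $k>N$. At most $\eta^{-2}$ indices have $|\theta_k|>\eta\mu_k$, and each contributes $O(\delta^\alpha)$. The remaining first terms are bounded by (16) with $c=1+2\eta$. Let $\eta\to0$.

(b) By Potter's bound and $q>2s$, there is $c>0$ such that for $K\ge1$ and small $\delta$

$$N^{2s}\sum_{k\le N/K}\mu_k^2w(T_k)\le CK^{-c}. \tag{17}$$

Theorem 2 then shows that the lower and upper limits $\underline P,\overline P$ of $N^{2s}e_\delta^2$ lie in $(0,\infty)$. We compare both with the value of a game that does not involve $F$.

*The game.* Multiply (5) by $N^s$ and write it as $Y_k=\vartheta_k+\zeta_k$. Fix $K>1$ and $u_0,\eta\in(0,1)$. Put $\mathcal K=\{k:N/K<k\le KN\}$ and $H=2K^s$. On $\mathcal K$ the weights of the rescaled ellipsoid are $(1+o(1))(k/N)^{2s}$. By (14) and regular variation, uniformly on $\mathcal K$ and locally uniformly in $u>0$,

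$$N\,\mathbb P(|\zeta_k|>u)=(1-\alpha/2)(k/N)^{\alpha b}u^{-\alpha}+o(1), \tag{18}$$

$$\sum_{k\in\mathcal K}\mathbf E[\zeta_k^2;|\zeta_k|\le u]\le C_Ku^{2-\alpha}+o(1). \tag{19}$$

Choose $\tau\to0$ so slowly that $\tau^{-4}\max_{k\in\mathcal K}\mathbb P(|\zeta_k|>\tau^2)\to0$. By (18) this implies $\tau^{-2}=o(N)$.

Divide $(1/K,K]\times(u_0,H]$ into rectangular cells $Q_1,\dots,Q_p$, on each of which the functions $u^2$ and $z^{2s}u^2$ of $(z,u)$ vary by a factor at most $1+\eta$. Denote their infima on $Q_j$ by $u_j^2$ and $c_j$, and put

$$\nu_j=\alpha(1-\alpha/2)\int_{Q_j}z^{\alpha b}u^{-\alpha-1}\,dz\,du.$$

We say that a coordinate $Y_k$ lies in $Q_j$ if $(k/N,|Y_k|)\in Q_j$.

In the game, nature chooses a vector $i$ in the finite set $\mathcal M=\{i\in\mathbb Z_+^p:\sum c_ji_j\le1\}$. The statistician observes $t=i+n$, where the $n_j$ are independent Poisson variables with means $\nu_j$. The statistician then chooses $g(t)\in[0,1]^p$ and loses

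$$\sum_ju_j^2\big(i_j(1-g_j)^2+n_jg_j^2\big).$$

Let $G$ be the minimax risk. It is attained by some $g$, by compactness under pointwise convergence. By the minimax theorem there is a prior $\pi$ on $\mathcal M$ with

$$G=\mathbf E\sum_ju_j^2\,t_j\,\bar g_j(1-\bar g_j),\qquad\bar g_j=\mathbf E[i_j|t]/t_j, \tag{20}$$

terms with $t_j=0$ being omitted.

*Upper bound.* Use clipping for $k\le N/K$ and the zero estimator for $k>KN$. By (17) these coordinates cost at most $CK^{-c}+CK^{-2s}$. Let $t_j$ be the number of $Y_k$, $k\in\mathcal K$, lying in $Q_j$. On $\mathcal K$ set

$$\hat\vartheta_k=\begin{cases}Y_k,&|Y_k|\le u_0,\\ g_j(t)Y_k,&Y_k\text{ lies in }Q_j,\\ 0,&|Y_k|>H.\end{cases}$$

Consider any admissible signal, which may depend on $\delta$. Put $\mathcal K_1=\{k\in\mathcal K:|\vartheta_k|>\tau\}$ and $\mathcal K_0=\mathcal K\setminus\mathcal K_1$, so that $|\mathcal K_1|=O(\tau^{-2})$. Write $t=i+n$, where $i$ counts indices from $\mathcal K_1$ and $n$ those from $\mathcal K_0$. The vector $n$ is independent of the noise on $\mathcal K_1$. By (18) and the Poisson limit theorem it converges in law, with its means, to the Poisson vector of the game.

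The event $D=\{|\zeta_k|\le\tau^2\text{ for all }k\in\mathcal K_1\}$ has probability $1-o(\tau^2)$. On $D$ we have $\sum_{\mathcal K_1}\zeta_k^2=O(\tau^2)$. Hence $|Y_k|\le H$ on $\mathcal K_1$ and $\sum c_ji_j\le1+o(1)$. The possible values of $\sum c_ji_j$ have no finite accumulation point, so $i\in\mathcal M$ for small $\delta$. The loss on $\mathcal K_1$ is then at most

$$(1+\eta)\sum_j u_j^2i_j(1-g_j)^2+o(1).$$

Outside $D$ it is $O(\tau^{-2})$, which contributes $o(1)$ to the risk.

On $\mathcal K_0$, the coordinates lying in cells cost at most $(1+\eta)\sum u_j^2n_jg_j^2+O(\tau)\sum n_j$. By independence, the part of this cost outside $D$ has expectation $o(1)$. Coordinates with $|Y_k|>H$ cost at most $\tau^2$ each, and their expected number is bounded. Those with $|Y_k|\le u_0$ are covered by (19) with $u=2u_0$. Conditioning on the noise on $\mathcal K_1$, we conclude that

$$\overline P\le(1+\eta)G+CK^{-c}+CK^{-2s}+C_K(2u_0)^{2-\alpha}. \tag{21}$$

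*Lower bound.* Let $\zeta'$ be an independent copy of $(\zeta_k)_{k\in\mathcal K}$. Let $D_i$ be the event that $\zeta'$ has exactly $i_j$ coordinates in $Q_j$ for each $j$, and that all its other coordinates have modulus at most $\tau$. Draw $i$ from $\pi$, and then draw $\vartheta$ from the law of $\zeta'$ given $D_i$. Put $\vartheta_k=0$ outside $\mathcal K$.

Given the positions of the coordinates lying in cells, each remaining $\vartheta_k$, $k\in\mathcal K$, has the law of $\zeta_k$ given $|\zeta_k|\le\tau$. By (19), their expected sum of squares tends to zero. So with probability tending to one the signal lies in the ball of radius $R=(1+2\eta)^{1/2}$. Summing over the possible positions and using (18), we also obtain

$$\mathbb P(D_i)/\mathbb P(D_0)\to\prod_j\nu_j^{i_j}/i_j!. \tag{22}$$

Reveal the unordered pairs $\{\vartheta_k,\zeta_k\}$, $k\in\mathcal K$, and the data outside $\mathcal K$. This information $\mathcal G$ determines all the data. Let $\Omega_0\in\mathcal G$ be the event that, whenever one member of a pair lies in a cell, the other has modulus at most $\tau$. Only boundedly many $\vartheta_k$ exceed $\tau$ in modulus, so $\mathbb P(\Omega_0)\to1$. Let $S_j$ be the set of indices whose pair has a member in $Q_j$, and put $t_j=|S_j|$. Then $t$ converges in law to the observation in the game under $\pi$.

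The law of $(\zeta',\zeta)$ is invariant under exchanges within pairs. Relative to it, $(\vartheta,\zeta)$ has density $\sum_i1_{D_i}\pi(i)/\mathbb P(D_i)$. Hence, on $\Omega_0$, the conditional probability of $i$ given $\mathcal G$ is proportional to

$$\frac{\pi(i)}{\mathbb P(D_i)}\prod_j\binom{t_j}{i_j}.$$

Given also $i$, the indices in $S_j$ at which the larger member is the signal form a uniformly chosen subset of size $i_j$.

By (22), for each fixed $t$ this posterior converges to the one proportional to $\pi(i)\prod_j\nu_j^{t_j-i_j}/(t_j-i_j)!$ on $\{i\le t\}$. That is the posterior in the game. For $k\in S_j$ the two possible values of $\vartheta_k$ differ by at least $u_j-\tau$. Its conditional variance is therefore at least $u_j^2\bar g_j(1-\bar g_j)-o(1)$.

Take any estimator and clip its coordinates to $[-H,H]$, which does not increase its loss under our prior. Count the loss only on $\bigcup S_j$, and only on the event $\Omega_0\cap\{\sum t_j\le M\}$. This restricted loss is at most $4H^2M$, so signals outside the ball contribute $o(1)$ to its expectation. Let $\delta\to0$ and then $M\to\infty$. By (20),

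$$G\le\liminf N_\delta^{2s}e_\delta^2(R)\le R^2\liminf N_{\delta/R}^{2s}\,e_{\delta/R}^2=(1+2\eta)\underline P. \tag{23}$$

Now take two problems satisfying (b) with the same $\alpha,s,b$. They have the same games. Apply (21) to the first and (23) to the second, let $\eta,u_0\to0$, and then let $K\to\infty$. The upper limit for the first problem is at most the lower limit for the second. Since the pair is arbitrary, all these limits coincide. ∎

For instance, if $\mathbb P(|Z|>T)\sim T^{-2}$, part (a) reads

$$e_\delta^2\sim P\Big(\frac{2\delta^2\log(1/\delta)}{2s+\varkappa}\Big)^{r}.$$

**6.** We finally drop the assumption that $A$ is diagonal. Keep the scale with $l_k\asymp k^{-1}$, and take $\lambda_k=1$, so that $b=a$. Let $A$ be any operator acting along the scale, that is,

$$d_1\|x\|_{-a}\le\|Ax\|\le d_2\|x\|_{-a},\qquad d_1,d_2>0. \tag{24}$$

The Fisher information of an arbitrary law is

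$$I=\sup\big\{(\mathbf Eg'(Z))^2/\mathbf Eg(Z)^2:\ g\in C_c^1(\mathbb R),\ \mathbf Eg(Z)^2>0\big\}.$$

It is finite exactly when $F$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and it then equals this integral (Huber (1981), Section 4.4). By the Cauchy–Schwarz inequality $vI\ge1$, with equality exactly for normal laws.

The lower bound below is the van Trees argument of Belitser and Levit (1995). The operator attaining it uses the classical fact that a location parameter can be estimated from a large sample with normalized variance close to $1/I$; compare Port and Stone (1974).

THEOREM 4. *Let $\lambda_k=1$ and $l_k\asymp k^{-1}$, and let $F$ be non-degenerate.*

*(a) The relation $e_\delta\asymp\delta^{s/(s+a+1/2)}$ holds for every $A$ satisfying (24) if and only if $v<\infty$ and $I<\infty$.*

*(b) Let $v<\infty$ and $kl_k\to1$. For every $A$ with $\|Ax\|=\|x\|_{-a}$,*

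$$PI^{-r}\le\liminf\delta^{-2r}e_\delta^2\le\limsup\delta^{-2r}e_\delta^2\le Pv^r.$$

*For one such operator the limit is $PI^{-r}$, understood as zero when $I=\infty$. Hence the limit is $Pv^r$ for all these operators if and only if $F$ is normal.*

PROOF. Put $\sigma_k=l_k^{-a}$. If $v=\infty$, a diagonal operator violates the order in (a), by Theorem 1. So assume $v<\infty$ and $\mathbf EZ=0$.

By (24), $|(x,\psi_k)|\le\sigma_k\|Ax\|/d_1$. Hence there is $f_k\in X$ with $A^*f_k=\psi_k$ and $\|f_k\|\le\sigma_k/d_1$. The series $\tilde y_k=\sum_j(f_k,\varphi_j)(y,\varphi_j)$ converges almost surely and in mean square. It is unbiased for $\theta_k$, with variance at most $v\delta^2\sigma_k^2/d_1^2$. Inequality (10) gives $e_\delta=O(\delta^r)$ and the upper bound in (b).

Let $I<\infty$. Give $\theta_k/(\delta\sigma_k)$ a smooth compactly supported prior with Fisher information $I_0$, and set the other coefficients to zero. Any finite set of observations has Fisher information at most $I\sigma_k^2\|A\psi_k\|^2\le Id_2^2$ about this rescaled parameter. The van Trees inequality bounds the Bayes risk below by the reciprocal of the sum of the prior information and the expected information in the data (Gill and Levit (1995)). Martingale convergence extends the bound to the full data, so

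$$\rho_k\ge\frac{\delta^2\sigma_k^2}{Id_2^2+I_0}.$$

Smooth truncations of a normal density give priors with second moment at most $t$ and $I_0$ arbitrarily close to $1/t$. Lemma 3 with $m=m_{1/I}^{\rm lin}$ now yields the lower bound in (b). If only (24) and $l_k\asymp k^{-1}$ are known, pass to the smaller ellipsoid with semi-axes $ck^{-s}$ and use $\|A\psi_k\|\le Ck^{-a}$. The same argument then gives $e_\delta\ge c'\delta^r$.

It remains to construct the extremal operator. Here $I$ may be infinite. Divide the positive integers into consecutive blocks $B_k$ with $|B_k|=k$, and define

$$A_*\psi_k=l_k^ak^{-1/2}\sum_{j\in B_k}\varphi_j.$$

Then $\|A_*x\|=\|x\|_{-a}$. After division by $\delta$, the observations in $B_k$ are $W_j=\vartheta+\xi_j$ with $\vartheta=\theta_k/(\delta\sigma_k\sqrt k)$.

For any $v'>1/I$ choose $g\in C_c^1$ with $\mathbf Eg'(Z)=1$ and $\mathbf Eg(Z)^2\le v'$. With bars denoting block averages, put

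$$\hat\vartheta=\bar W+\frac1k\sum_{j\in B_k}\big(g(W_j-\bar W)-\mathbf Eg(Z)\big).$$

Its error does not depend on $\vartheta$ and equals

$$\frac1k\sum_{j\in B_k}\big(g(\xi_j)-\mathbf Eg(Z)\big)+\bar\xi\,\Delta_k,\qquad\Delta_k=1-\frac1k\sum_{j\in B_k}\int_0^1g'(\xi_j-u\bar\xi)\,du.$$

The variables $\Delta_k$ are uniformly bounded. They tend to zero in probability, by the law of large numbers and the uniform continuity of $g'$. The variables $k\bar\xi^2$ are uniformly integrable, since they converge in law to a variable with the same mean $v$. Therefore $k\,\mathbf E(\bar\xi\Delta_k)^2\to0$.

It follows that $\tilde y_k=\delta\sigma_k\sqrt k\,\hat\vartheta$ has variance at most $(v'+o(1))\delta^2\sigma_k^2$ and bias $o(\delta\sigma_k)$ as $k\to\infty$, uniformly in $x$ and $\delta$. By (10), $\limsup\delta^{-2r}e_\delta^2$ is at most $P(v')^r$ if $kl_k\to1$. In general it is at most $C(v')^r$, with $C$ independent of $v'$.

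Let $v'$ decrease to $1/I$. This proves the attainment in (b). It also gives $e_\delta=o(\delta^r)$ for $A_*$ when $I=\infty$, which completes (a). ∎
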